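# Nearly Matching Bounds on the Number of Temperatures for Annealed Controlled Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed controlled sequential Monte Carlo learns the proposals of a particle filter by least squares while an inverse temperature rises from zero to one. We determine, up to logarithmic factors, how many temperatures it needs in the worst case for $T$ observations. We assume bounded log observation densities, and linear function classes with polynomially bounded leverage that approximate the optimal log-policy at every temperature to a sufficiently small inverse polynomial error. With polynomially many particles, about $T^{3/4}$ temperatures suffice if they may depend on the model, and about $T^{5/4}$ if they are equally spaced. In the infinite particle limit, neither exponent can be lowered. We construct finite-state models on which one step that is too long ruins the learned proposal, however many refinements follow. This can happen even when the $\chi^2$-divergence between successive smoothing distributions tends to zero.

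## 1. Introduction

The accuracy of a particle filter depends on its proposal distributions. Good proposals can be learned by regressions that run backward in time (Richard and Zhang, 2007; Scharth and Kohn, 2016; Guarniero, Johansen and Lee, 2017; Heng et al., 2020). These regressions become unstable when the particles are far from the smoothing distribution. Fulop, Heng and Li (2022) therefore proposed annealed controlled sequential Monte Carlo (AC-SMC), which raises an inverse temperature in steps and fits each new policy on the previous step's particles.

The cost of AC-SMC is proportional to the number of steps, and existing theory does not say how large this must be. Theorem 1 of Fulop, Heng and Li (2022) treats one refinement with infinitely many particles. It assumes bounds on certain density ratios and on the approximation error of every possible regression target, and the schedule does not appear in it explicitly. We instead assume that the *optimal* log-policies are approximated to a small error, by classes with polynomially bounded leverage, and that log observation densities are bounded. We obtain two results.

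First, we analyze the whole algorithm with finitely many particles. A schedule tuned to the model needs only $O(T^{3/4}\log T)$ steps, and an equally spaced schedule only $O(T^{5/4}\log T)$. With high probability, the likelihood estimator then has small relative error.

Second, we show that both exponents are optimal in the infinite particle limit, the latter among all schedules chosen without knowledge of the model. Our upper and lower bounds differ by a factor of order $\log T$. On the example for tuned schedules, controlled SMC without annealing fails for any number of iterations. So does annealing with any fixed effective sample size threshold. Slower annealing succeeds.

Three lines of earlier work are close to ours. Štefankovič, Vempala and Vigoda (2009) studied schedules that keep the $\chi^2$-divergence between successive Gibbs distributions bounded. They showed that adaptive schedules can be quadratically shorter than non-adaptive ones; the corresponding orders here are $T^{1/2}$ and $T$. We borrow their use of the convexity of the log partition function, and their binomial and two-point energy distributions. Our results show that policy learning costs a further factor $T^{1/4}$ in both cases.

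In reinforcement learning, projected dynamic programming is known to be stable under the target law and can diverge under other laws (Tsitsiklis and Van Roy, 1996, 1997). Wang, Foster and Kakade (2021) exhibited error growth exponential in the horizon for a fixed sampling distribution, and gave upper bounds under low distribution shift. In our examples the algorithm generates its own sampling distributions, and the shift can vanish on the whole path space.

Finally, van der Laan and Kallus (2026) proved convergence of an annealed and reweighted soft fitted $Q$-iteration for discounted problems. Our Assumption 1 is a finite-horizon analogue of their conditions. Their argument uses the contraction supplied by discounting, which is absent here. We know of no earlier lower bound on the number of temperatures for AC-SMC.

Section 2 fixes notation. Section 3 recalls the algorithm and gives the upper bounds. Section 4 gives the lower bounds and the models behind them, and Section 5 discusses limitations. Proofs are in the Appendix.

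## 2. State-space representation

Let $(x_t)_{t=0}^T$ be a Markov chain with initial distribution $q_0$ and transition kernels $q_t$. The observations are fixed. Let $\ell_t(x_t)$ be the log observation density at time $t\ge1$, and put $\ell_0=0$. Taking $x_t$ to be a pair of consecutive latent states covers the setting of Fulop, Heng and Li (2022).

Put $H=\sum_t\ell_t(x_t)$, which we assume is not almost surely constant, and define

$$A(\lambda)=\log\mathbb E\,e^{\lambda H},\qquad u_t^\lambda(x)=\log\mathbb E\Big[e^{\lambda\sum_{k\ge t}\ell_k(x_k)}\,\Big|\,x_t=x\Big].$$

The likelihood is $Z=e^{A(1)}$. The smoothing distribution $\pi^\lambda$ at inverse temperature $\lambda$ has density $e^{\lambda H-A(\lambda)}$ with respect to the law of the chain. It is Markov, with marginals $\pi_t^\lambda$ and kernels $P_t^\lambda\propto q_te^{u_t^\lambda}$. The sequence $(u_t^\lambda)$ is the optimal log-policy.

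Throughout, $C$ denotes an absolute constant whose value may change from line to line.

## 3. Likelihood estimation

### 3.1. Annealed controlled sequential Monte Carlo

We take the bootstrap filter as the uncontrolled method, with multinomial resampling at every time. A log-policy $u=(u_t)_{t=0}^T$ defines proposals and weights

$$q_t^u\propto q_te^{u_t},\qquad w_t^u=e^{\lambda\ell_t-u_t}\,q_{t+1}(e^{u_{t+1}}).$$

The last factor is one at $t=T$, and $w_0^u$ has the extra factor $q_0(e^{u_0})$. We write $q^u$ for the law of the proposed path. The likelihood estimator $\hat Z$ is the product of the average weights of $N$ particles at $\lambda=1$.

A *schedule* is a sequence $0=\lambda_0\le\dots\le\lambda_I=1$. Repeated values are allowed, so several refinements may be made at one temperature. AC-SMC starts from $u^{(0)}=0$. At iteration $i$ it computes, for $t=T,\dots,0$,

$$u_t^{(i)}=\Pi_t^{(i-1)}\Big\{\lambda_i\ell_t+\log q_{t+1}\big(e^{u^{(i)}_{t+1}}\big)\Big\}.\tag{1}$$

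Here $\Pi_t^{(i-1)}$ is the least squares projection onto a linear space $\mathbb V_t$. It uses the unweighted time-$t$ particles of the filter run with $u^{(i-1)}$ at $\lambda_{i-1}$. Fulop, Heng and Li (2022) fit the increment $u^{(i)}_t-u_t^{(i-1)}$ instead. By linearity this gives (1), apart from an irrelevant constant at $t=0$.

As $N\to\infty$, the weights telescope and the time-$t$ particles of iteration $i$ have distribution

$$\nu_t^{(i)}(dx)\ \propto\ \mathbb E\big[e^{\lambda_i\sum_{k<t}\ell_k};\,x_t\in dx\big]\,e^{u_t^{(i)}(x)}\ \propto\ \pi_t^{\lambda_i}(dx)\,e^{u_t^{(i)}(x)-u_t^{\lambda_i}(x)}.\tag{2}$$

By "$N=\infty$" we mean recursion (1) with projections in $L^2(\nu_t^{(i-1)})$. This is the regime in which Fulop, Heng and Li (2022) analyze policy learning.

### 3.2. Analysis of the annealing schedule

**Assumption 1.** For all $t$ and all $\lambda\in[0,1]$:

(i) $0\le\ell_t\le1$;

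(ii) $\mathbb V_t$ is a finite-dimensional space of bounded functions that contains the constants, and $\|f\|_\infty\le B\|f\|_{L^2(\pi_t^\lambda)}$ for all $f\in\mathbb V_t$;

(iii) there is $v_t^\lambda\in\mathbb V_t$ with $\|v_t^\lambda-u_t^\lambda\|_\infty\le\epsilon$.

Adding constants to $\ell_t$ does not affect the algorithm, so (i) bounds only its oscillation. Condition (ii) bounds the leverage of the regressions. Condition (iii) places no requirement on the regression targets produced by suboptimal policies.

The natural step length at $\lambda$ is the unique $\Delta=\Delta(\lambda)>0$ such that

$$\Delta\,\{A'(\lambda+\Delta)-A'(\lambda-\Delta)\}=1.$$

Steps of length $\Delta/2$ keep the $\chi^2$-divergence between successive smoothing distributions bounded. The next result asks for shorter ones.

**Theorem 1.** *Let Assumption 1 hold, and let $\gamma\in[1,T]$ satisfy $e^\gamma(BT)^2\epsilon\le10^{-4}$. Put $L=\log(8eB^4T)$ and $\zeta=200e^\gamma BT\epsilon$. Suppose that*

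$$\lambda_i-\lambda_{i-1}\le\frac{(\gamma/T)^{1/4}}{7L}\,\Delta(\lambda_{i-1}),\qquad i=1,\dots,I.\tag{3}$$

*If $N=\infty$, then $\|u_t^{(i)}-u_t^{\lambda_i}\|_\infty\le\zeta$ for all $i$ and $t$. For finite $N$, the same holds with probability at least $1-CIB^8T^5/N$. On this event,*

$$\mathrm{KL}\big(\pi^1\,|\,q^{u^{(I)}}\big)\le(T+1)\zeta^2/2,\qquad|\log(\hat Z/Z)|\le2(T+1)\zeta.$$

**Corollary 1.** *Under Assumption 1(i), some schedule satisfying (3) has $I\le1+70L\gamma^{-1/4}T^{3/4}$. The equally spaced schedule satisfies (3) whenever $I\ge7L\gamma^{-1/4}T^{5/4}$.*

The factor $T^{1/4}$ can be understood informally as follows. If successive smoothing distributions have $\chi^2$-divergence $\kappa$, the new transition kernels are contractions in a norm whose weights differ from those of the regression by about $\kappa$. A projection is sensitive to such a change only at second order. Errors therefore grow by about $1+\kappa^2$ per time step, and they stay bounded if $\kappa\lesssim T^{-1/2}$. Since $\kappa$ is quadratic in the step length, steps must shrink by $T^{1/4}$.

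## 4. Lower bounds

### 4.1. Main result

We say that AC-SMC *fails* if its output $u=u^{(I)}$ satisfies

$$\pi_0^1(E)\ge1-T^{-2},\qquad q_0^u(E)<e^{-T}\tag{4}$$

for some set $E$ of initial states. For $T\ge4$, this gives $\mathrm{KL}(\pi^1|q^u)\ge(1-T^{-2})T-\log2\ge T-1$. Moreover, a filter run with this policy and any number $N'$ of particles satisfies

$$\mathbb P(\hat Z\ge Z/T)\le N'e^{-T}+1/T.$$

To see this, note that some particle starts in $E$ with probability at most $N'e^{-T}$. By unbiasedness of the unnormalized particle measure (Del Moral, 2004, Proposition 7.4.1), the complementary event contributes at most $ZT^{-2}$ to $\mathbb E\hat Z$. Markov's inequality gives the claim.

Call a model with its function classes *$\epsilon$-admissible* if it has finitely many states, $\dim\mathbb V_t\le65$ for all $t$, and Assumption 1 holds with $B=T^9$.

**Theorem 2.** *There are absolute constants $C_0$ and $T_0$ such that the following holds for $T\ge T_0$, $e^{-T^{1/4}}\le\epsilon\le T^{-21}$ and $N=\infty$.*

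*(a) There is an $\epsilon$-admissible model on which AC-SMC fails for every schedule with*

$$\max_i(\lambda_i-\lambda_{i-1})\ge C_0\,T^{-3/4}\log^{1/4}(1/\epsilon).$$

*In this model, $\chi^2(\pi^{\lambda'}|\pi^\lambda)\le e^{T(\lambda'-\lambda)^2}-1$ for $0\le\lambda\le\lambda'\le1$.*

*(b) For every schedule with*

$$\max_i(\lambda_i-\lambda_{i-1})\ge C_0\,T^{-5/4}\log^{1/4}(1/\epsilon),$$

*there is an $\epsilon$-admissible model on which AC-SMC fails.*

Every schedule has a step of length at least $1/I$. On the other hand, for large $T$, Theorem 1 applies to every $\epsilon$-admissible model with $\gamma=\log(1/\epsilon)/50$, and $T\zeta\to0$. Up to constants, the worst-case number of temperatures for these models at $N=\infty$ is therefore as follows.

| Schedule | Necessary | Sufficient |
|---|---|---|
| Tuned to the model | $T^{3/4}/\log^{1/4}(1/\epsilon)$ | $T^{3/4}\log T/\log^{1/4}(1/\epsilon)$ |
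| Independent of the model | $T^{5/4}/\log^{1/4}(1/\epsilon)$ | $T^{5/4}\log T/\log^{1/4}(1/\epsilon)$ |

Part (a) shows that good overlap between successive distributions is not enough. With $\epsilon=T^{-21}$, an equally spaced schedule fails although every step has $\chi^2$-divergence $O(\sqrt{\log T/T})$ on path space. A rule that holds the effective sample size fraction $1/(1+\chi^2)$ at a fixed level in $(0,1)$ takes a first step of order at least $T^{-1/2}$, so it also fails.

For a fixed model and schedule, the distributions (2) have full support on a finite set, and least squares is continuous near them. The finite-$N$ iterates thus converge in probability to those for $N=\infty$. Hence, in Theorem 2, (4) holds with probability tending to one as $N\to\infty$.

### 4.2. Model setup

Both parts use one construction. Put

$$n=\lfloor T/2\rfloor,\quad m=\Big\lfloor\sqrt{n/\{18\log(1/\epsilon)\}}\Big\rfloor,\quad\eta=m^{-1/2},\quad\rho=n^{-6},\quad G=n^4.$$

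The inputs are a distribution $\mu$ on $\{0,\dots,n\}$ and functions $\varphi_1,\dots,\varphi_{16}:\{0,\dots,n\}\to[-1,1]$. We write $\mu_\lambda(x)\propto\mu(x)e^{\lambda x}$.

*Latent process.* The chain is determined by a variable $X\sim\mu$ and an independent *route*. A *lane* is a pair $(b,j)$ with $b\in\{1,\dots,16\}$ and $j\in J\cup\{\pm\infty\}$, where $J=\{-n+1,\dots,2n\}$. The lanes with a given $b$ form a *block*. Routes are drawn with probability proportional to the weights below. The symbols $\circ$, $\ast$, $\mathsf E_k$, $\mathsf Q_k$ and $\mathsf R_k$ are names of states.

| $x_0$ | $x_1$ | $x_2$ | Times $3,\dots,n$ | Weight of each route |
|---|---|---|---|---|
| $\mathsf E_1$ | $\circ$ | $\circ$ | $\circ$ | $n^3$ |
| $\mathsf E_2$ | $\mathsf Q_1$ | $\mathsf R_1$ | $\circ$ | $\rho/G^2$ |
| $\circ$ | $\circ$ | $\circ$ | $\circ$ | $1$ |
| $\ast$ | $\mathsf Q_2$ or $\mathsf Q_3$ | $\circ$ | $\circ$ | $1$ |
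| $\ast$ | $\ast$ | $\mathsf R_2$ | $\circ$ | $1$ |
| $\ast$ | $\ast$ | $\mathsf R_3$ | $\circ$ or $(b,4)$ | $\rho$ |
| $\ast$ | $\ast$ | $\ast$ | $(b,j)$, $j\in J\setminus\{4\}$ | $\rho$ |
| $\ast$ | $\ast$ | $\ast$ | $(b,\pm\infty)$ | $1$ |

For $3\le t\le n$, lane $(b,j)$ is *hidden* if $t<j$, and then $x_t=(b,j)$. Otherwise it is *revealed*, and $x_t=(b,j,X)$. For $t>n$, we set $x_t=X$ on every route. Up to time $n$, routes merge only in the absorbing state $\circ$, so this is a Markov chain.

*Observations.* Define a tent on the integers by $W(k)=W(1-k)=\{1-(k-1)/m\}_+$ for $k\ge1$. For $3\le t\le n$, let $f_{b,t}$ vanish outside block $b$ and put

$$f_{b,t}(b,j)=W(j-t),\qquad f_{b,t}(b,j,X)=W(j-t)\{1+\eta\varphi_b(X)\}.$$

The only non-zero log observation densities are

$$\ell_1=\frac\epsilon2\,1_{\mathsf Q_3},\qquad\ell_n=\frac\epsilon4\sum_bf_{b,n},\qquad\ell_t=\frac X{T-n}\quad(t>n).$$

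Up to additive constants, they arise from binary observations that all equal one and have success probability $e^{\ell_t-1}$. Note that $0\le H-X\le\epsilon$.

*Function classes.*

- $\mathbb V_0$ consists of all functions with equal values at $\mathsf E_1$ and $\mathsf E_2$.
- $\mathbb V_1$ consists of all functions whose values at $\mathsf Q_1,\mathsf Q_2,\mathsf Q_3$ lie on a line over the abscissae $-1,0,\epsilon^2$.
- $\mathbb V_2$ consists of all functions whose values at $\mathsf R_1,\mathsf R_2,\mathsf R_3$ lie on a line over the abscissae $-G,0,1$.
- For $3\le t\le n$, let $\mathbb U_{b,t}$ be the span of $1_{\rm hidden}$, $1_{\rm revealed}$ and $X1_{\rm revealed}$, restricted to block $b$. Then $\mathbb V_t$ is spanned by $1_\circ$ and by $\mathbb U_{b,t}$ and $f_{b,t}$ for all $b$.
- For $t>n$, $\mathbb V_t$ is spanned by $1$ and $X$.

### 4.3. Effect of one long step

**Proposition 1.** *Let $T$ be sufficiently large and $e^{-T^{1/4}}\le\epsilon\le T^{-21}$. Suppose that $\mu_\lambda$ has variance at least $1/6$ for all $\lambda\in[0,1]$. Then the model above is $\epsilon$-admissible. For $N=\infty$, AC-SMC fails for every schedule such that*

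$$\mu_{\lambda_i}(\varphi_b)-\mu_{\lambda_{i-1}}(\varphi_b)\ge4\eta\quad\text{for some }i\text{ and }b.\tag{5}$$

At each time, one lane per block reveals $X$. The regression target averages $X$ at the new temperature, whereas the particles carry $X$ at the old one. The moving tent picks up this discrepancy at every time step, and under (5) it multiplies the initial error of order $\epsilon$ by about $e^{n\eta^4/6}$.

The regressions at times 2 and 1 make the damage permanent. They push almost all mass off $\mathsf Q_1$. Later fits are then determined by the nearly coincident points $\mathsf Q_2$ and $\mathsf Q_3$, and extrapolating from these keeps the mass off $\mathsf Q_1$.

## 5. Concluding remarks

Under Assumption 1 with small $\epsilon$, annealing stabilizes policy learning with polynomially many steps and particles. In the worst case, it needs about $T^{1/4}$ times as many temperatures as importance sampling between successive distributions.

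The lower bounds concern unpenalized least squares with $N=\infty$ or $N$ sufficiently large. They do not cover other learning rules or every finite $N$. The examples use designed function classes and a fixed observation sequence, and they do not mix. We have not optimized the exponents 9 and 21. The tuned schedule of Corollary 1 is defined through $A$, and we have not studied its estimation. Assumption 1 also excludes Gaussian measurement errors on unbounded state spaces, so the number of temperatures needed in macrofinance applications remains open.

# Appendix

## A. Proofs for the upper bounds

Fix a step from $\lambda$ to $\lambda'=\lambda+\delta$ that satisfies (3). Write $\Delta=\Delta(\lambda)$, $\pi_t=\pi_t^\lambda$, $P=P_{t+1}^\lambda$ and $P'=P_{t+1}^{\lambda'}$. Let $\mathbb E_\lambda$ denote expectation under $\pi^\lambda$. Put

$$\kappa=\tfrac14\sqrt{\gamma/T},\qquad p=\frac1{4B^4T},\qquad F_t=\sum_{k>t}\ell_k,\qquad V_t(x)=\frac{\mathbb E_\lambda[e^{2\delta F_t}|x_t=x]}{\mathbb E_\lambda[e^{\delta F_t}|x_t=x]^2}\ge1.$$

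For a function $f$ of $x_t$, define $\|f\|^2=\pi_t(f^2)$ and $\|f\|_V^2=\pi_t(f^2/V_t)\le\|f\|^2$.

**Lemma 1.** *For every $t$, $\pi_t(V_t>1+\kappa)\le p$.*

*Proof.* Convexity of $A$ and the definition of $\Delta$ give $A(\lambda\pm\Delta)-A(\lambda)\mp\Delta A'(\lambda)\le1$. Hence $\mathbb E_\lambda\cosh\{\Delta(H-A'(\lambda))\}\le e$.

Put $Y=F_t+\mathbb E_\lambda[H-F_t|x_t]-A'(\lambda)$. The past and the future are independent given $x_t$, so Jensen's inequality gives $\mathbb E_\lambda\cosh(\Delta Y)\le e$. By Markov's inequality, outside a set of $\pi_t$-measure at most $p$,

$$\mathbb E_\lambda[e^{\Delta|Y|}|x_t]\le2e/p=e^L.$$

Condition on such an $x_t$. Put $U=\Delta Y/L$ and $s=\delta L/\Delta\le(\gamma/T)^{1/4}/7\le1/4$. Jensen's inequality gives $\mathbb Ee^{|U|}\le e$ and $\mathbb Ee^{sU}\ge e^{-1/4}$. Since $y^2e^{-y/2}\le16/e^2$ for $y\ge0$,

$$\operatorname{Var}(e^{sU})\le\mathbb E(e^{sU}-1)^2\le s^2\,\mathbb E[U^2e^{|U|/2}]\le16s^2/e.$$

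Thus $V_t-1=\operatorname{Var}(e^{sU})/(\mathbb Ee^{sU})^2\le10s^2\le\kappa$. ∎

The next lemma uses the second-order effect familiar from the Kantorovich inequality.

**Lemma 2.** *Every $f\in\mathbb V_t$ satisfies $\|f\|^2\le2\|f\|_V^2$. If $d\in\mathbb V_{t+1}$ and $f$ is the $L^2(\pi_t)$-projection of $P'd$ onto $\mathbb V_t$, then*

$$\|f\|_V\le\{1+(\gamma+1)/T\}\,\|d\|_V.$$

*Proof.* Put $a=1-1/V_t\in[0,1)$. By Lemma 1 and Assumption 1(ii), $\pi_t(af^2)\le(\kappa+pB^2)\|f\|^2\le\|f\|^2/2$. This is the first claim.

Let $\Lambda=dP'/dP$. The function $V_t$ is the conditional second moment of the likelihood ratio of the future path, so $V_t=P(\Lambda^2V_{t+1})$. For $g=P'd=P(\Lambda d)$, the Cauchy–Schwarz inequality gives $g^2\le V_t\,P(d^2/V_{t+1})$. Since $\pi_tP=\pi_{t+1}$, we get $\|g\|_V\le\|d\|_V$.

Put $z=g-f$. As $\pi_t(fz)=0$,

$$\|f\|_V^2-\|g\|_V^2=\pi_t\{2afz-(1-a)z^2\}.$$

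Where $V_t\le1+\kappa$, the integrand is at most $a^2f^2/(1-a)\le2\kappa^2f^2$. Elsewhere we use $\|f\|\le\|g\|_\infty\le B\|d\|$. This gives $|f|\le B^2\|d\|$ and $|z|\le2B^2\|d\|$, so the integrand is at most $4B^4\|d\|^2$. Lemma 1 and the first claim now yield

$$(1-4\kappa^2)\|f\|_V^2\le(1+2/T)\|d\|_V^2.$$

Finally, $4\kappa^2=\gamma/(4T)\le1/4$, so $\|f\|_V\le\{1+\gamma/(4T)\}(1+1/T)\|d\|_V$, which implies the result. ∎

**Proof of Theorem 1.** Note that $B\zeta\le1/(50T)$. We use induction on $i$, starting from $u^{(0)}=u^0=0$. Assume the uniform bound at $\lambda=\lambda_{i-1}$, and put $\lambda'=\lambda_i$. Let $\hat\nu_t$ be the distribution used in the regression, and $\hat\Pi$ the corresponding projection.

*Step 1: the regression distribution.* With $\tau=1/(10T)$, we claim that for all $t$, all $f,h\in\mathbb V_t$ and all $d\in\mathbb V_{t+1}$,

$$|(\hat\nu_t-\pi_t)(fh)|\le\tau\|f\|\|h\|,\qquad|(\hat\nu_t-\pi_t)(fP'd)|\le\tau\|f\|\|d\|.\tag{A.1}$$

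By (2), $|d\nu_t^{(i-1)}/d\pi_t-1|\le e^{2\zeta}-1\le\tau/(2B)$. Since $\|P'd\|\le B\|d\|$, the distribution $\nu_t^{(i-1)}$ satisfies (A.1) with $\tau/2$ in place of $\tau$. This settles the case $N=\infty$.

For finite $N$, put $e_t=u_t^{(i-1)}-u_t^\lambda$. The weights of the filter are

$$w_t=e^{-e_t}P(e^{e_{t+1}}),\tag{A.2}$$

with the extra factor $e^{A(\lambda)}\pi_0(e^{e_0})$ at $t=0$. Their product over any time interval varies between paths by a factor of at most $e^{4(T+1)\zeta}\le e$. Under this condition, Del Moral (2004, Theorem 7.4.4) gives

$$\mathbb E|(\hat\nu_t-\nu_t^{(i-1)})(\varphi)|^2\le C(t+1)^2\|\varphi\|_\infty^2/N$$

for bounded $\varphi$, conditionally on the policy.

By Assumption 1(ii), an orthonormal basis $(f_k)$ of $\mathbb V_t$ in $L^2(\pi_t)$ satisfies $\sum_kf_k^2\le B^2$, so it has at most $B^2$ elements. In such bases, the two bilinear forms in (A.1) have at most $2B^4$ entries, each the integral of a function bounded by $B^2$. The sum of their squared sampling errors has mean at most $CB^8T^2/N$. It exceeds $\tau^2/4$ with probability at most $CB^8T^4/N$. A union bound over $t$ and $i$ gives the stated probability.

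*Step 2: one regression.* Assume (A.1), which makes the least squares solutions unique. Take $d$ and $f$ as in Lemma 2, and put $z=\hat\Pi P'd-f$. The normal equations for the two projections give

$$(1-\tau)\|z\|^2\le\hat\nu_t(z^2)=(\hat\nu_t-\pi_t)\{z(P'd-f)\}\le\tau\|z\|(\|d\|+\|f\|).$$

Lemma 2 gives $\|d\|+\|f\|\le4\sqrt2\|d\|_V$, so $\|z\|\le\|d\|_V/T$. Hence

$$\|\hat\Pi P'd\|_V\le\{1+(\gamma+2)/T\}\|d\|_V.$$

Also, (A.1) gives $\|\hat\Pi\xi\|\le\sqrt2\|\xi\|_\infty$ for every bounded $\xi$.

*Step 3: the backward recursion.* Put $d_t=u_t^{(i)}-v_t^{\lambda'}\in\mathbb V_t$ and $d_{T+1}=0$. The target in (1) equals $u_t^{\lambda'}+\log P'\exp(u_{t+1}^{(i)}-u_{t+1}^{\lambda'})$. By Hoeffding's lemma, $0\le\log P'e^d-P'd\le\|d\|_\infty^2/2$. Therefore

$$d_t=\hat\Pi(P'd_{t+1}+\xi_t),\qquad\|\xi_t\|_\infty\le2\epsilon+B^2\|d_{t+1}\|_V^2.$$

With $D_t=\|d_t\|_V$, Step 2 gives

$$D_t\le\{1+(\gamma+2)/T+\sqrt2B^2D_{t+1}\}D_{t+1}+3\epsilon.$$

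As long as $\sqrt2B^2D_k\le1/T$ for all $k>t$, we obtain $D_t\le3(T+1)e^{\gamma+3}\epsilon\le121e^\gamma T\epsilon$. This bound implies $\sqrt2B^2D_t\le1/T$, so it holds for all $t$. Thus $\|u_t^{(i)}-u_t^{\lambda'}\|_\infty\le\epsilon+\sqrt2BD_t\le\zeta$, which completes the induction.

At the last iteration, each proposal is the smoothing kernel tilted by a function bounded by $\zeta$. By Hoeffding's lemma, each contributes at most $\zeta^2/2$ to the chain rule for the KL divergence. Multiplying the bounds that (A.2) gives on the weights yields $|\log(\hat Z/Z)|\le2(T+1)\zeta$. ∎

**Proof of Corollary 1.** Since $0\le A'\le T$, we have $\Delta\ge1/T$. This proves the second claim.

The function $\Delta$ is 1-Lipschitz. Otherwise one of the intervals $[\lambda-\Delta(\lambda),\lambda+\Delta(\lambda)]$ would strictly contain another, contrary to the definition of $\Delta$. Also,

$$\Delta(\lambda)^{-2}=\Delta^{-1}\int_{\lambda-\Delta}^{\lambda+\Delta}A''\le2\,\mathcal MA''(\lambda),$$

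where $\mathcal M$ is the centred maximal operator. Since $\int_{\mathbb R}A''\le T$, the Hardy–Littlewood inequality shows that $\{\mathcal MA''>y\}$ has measure at most $3T/y$. Hence

$$\int_0^1\frac{d\lambda}{\Delta(\lambda)}\le\int_0^\infty\min(1,6T/y^2)\,dy\le5\sqrt T.$$

Put $s=(\gamma/T)^{1/4}/(7L)$ and $\lambda_i=\min\{1,\lambda_{i-1}+s\Delta(\lambda_{i-1})\}$. By the Lipschitz property, each step except the last contributes at least $s/(1+s)\ge s/2$ to this integral. Thus $I\le1+10\sqrt T/s$. ∎

## B. Proofs for the lower bounds

In this section $N=\infty$, and $T$ exceeds a sufficiently large absolute constant. Note that $\eta\le Cn^{-3/16}$ and $m^2\le n$.

### B.1. Admissibility and the error recursion

Let $\bar\pi^\lambda$ and $v_t^\lambda$ be the smoothing distribution and optimal log-policy when $\ell_1$ and $\ell_n$ are replaced by zero. Under $\bar\pi^\lambda$, the route has its prior law and $X\sim\mu_\lambda$ is independent of it. For $\lambda\in[0,1]$,

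$$\|v_t^\lambda-u_t^\lambda\|_\infty\le\epsilon,\qquad|\log(d\pi^\lambda/d\bar\pi^\lambda)|\le\epsilon.$$

For $t\le n$, the function $v_t^\lambda$ equals $\lambda X$ on revealed lanes and $\log\mu(e^{\lambda X})$ elsewhere. For $t>n$, it is a multiple of $X$. Thus $v_t^\lambda\in\mathbb V_t$, and Assumption 1(iii) holds. Part (i) and the dimension bound are immediate.

For part (ii), note that the route weights sum to at most $n^3+37$.

- At times $t\le2$, every state has probability at least $n^{-17}/4$. The required constant is at most $2n^{17/2}$.
- At times $t>n$, the variance condition gives $\|h\|_\infty\le Cn\|h\|_{L^2(\mu_\lambda)}$ for affine $h$.
- At times $3\le t\le n$, the state $\circ$ has probability at least $1/2$. Consider $d=h+cf_{b,t}$ with $h\in\mathbb U_{b,t}$. On the lanes $(b,\pm\infty)$ we have $d=h$, so $\|h\|_\infty\le Cn^{5/2}\|d\|_{L^2(\pi_t^\lambda)}$. The state $(b,t+1)$ has $f_{b,t}=1$ and probability at least $n^{-9}/4$, so $|c|\le Cn^{9/2}\|d\|_{L^2(\pi_t^\lambda)}$.

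Hence $B=T^9$ works, and the model is $\epsilon$-admissible.

At iteration $i$, write $d_t=u_t^{(i)}-v_t^{\lambda_i}\in\mathbb V_t$. Write $\tilde d_t$ for the same quantity at iteration $i-1$; it is zero when $i=1$. Let $\bar P$ denote the kernels of $\bar\pi^{\lambda_i}$. Recursion (1) becomes

$$d_t=\Pi_t^{(i-1)}\big\{\lambda_i\ell_t1_{\{t=1\text{ or }n\}}+\log\bar Pe^{d_{t+1}}\big\}.\tag{B.1}$$

Consequently $d_t=0$ for $t>n$, $d_n=\lambda_i\ell_n$, and $d_t(\circ)=0$ for $t\le n$. The route through $\mathsf Q_3$ continues in $\circ$, so (2) gives

$$\nu_t^{(i-1)}\propto\bar\pi_t^{\lambda_{i-1}}e^{\tilde d_t}\quad\text{on states other than }\circ,\quad t\le n.\tag{B.2}$$

### B.2. Growth of the error within a block

Write $o_b=d_3(b,4)$.

**Lemma 3.** *Suppose that $\|\tilde d_t\|_\infty\le n^{-2}$ for $3\le t\le n$. Then, for every $b$:*

*(i) $o_b\ge-2\epsilon$, and $|d_t|\le\max(12o_b,2\epsilon)$ on block $b$ for $3\le t\le n$;*

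*(ii) if $\lambda_i<n^{-2}$, then $o_b\le2\epsilon$;*

*(iii) if the inequality in (5) holds for this $i$ and $b$, then $o_b\ge18/\epsilon$.*

*Proof.* The regressions separate across blocks. We condition on block $b$ and drop its index. Write $\lambda=\lambda_{i-1}$ and $\lambda'=\lambda_i$. Let $\nu$ and $\bar\nu$ be the conditional versions of $\nu_t^{(i-1)}$ and $\bar\pi_t^\lambda$.

*Step 1: the growth rate.* For $3\le t<n$, define $r$ by

$$1+r=\bar\nu(f_t\bar Pf_{t+1})/\bar\nu(f_t^2)\ge0.$$

Put $S=\sum_{k\ge1}W(k)^2\in[m/3,m]$ and $\sigma=1+\mu_\lambda\{(1+\eta\varphi)^2\}\in[1,5]$. Expanding $\sum_{k\ge1}\{W(k)-W(k+1)\}^2=1/m=\eta^2$ gives

$$\sum_{k\ge1}W(k)W(k+1)=S-(1+\eta^2)/2.$$

Every lane moves deterministically except $j=t+1$, which draws $X$ from $\mu_{\lambda'}$. Up to the common mass of a finite lane, the denominator of $1+r$ is therefore $\sigma S$, and its numerator is $\sigma\{S-(1+\eta^2)/2\}+1+\eta\mu_{\lambda'}(\varphi)$. Hence

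$$r=\frac{\eta\{\mu_{\lambda'}(\varphi)-\mu_\lambda(\varphi)\}-\eta^2\{\mu_\lambda(\varphi^2)+\sigma\}/2}{\sigma S},$$

which does not depend on $t$. Under (5), $r\ge\eta^2/(5m)=1/(5m^2)$.

The derivative of $\mu_\lambda(\varphi)$ in $\lambda$ is $\operatorname{Cov}(\varphi,X)\le n$. So if $\lambda'<n^{-2}$, then $\mu_{\lambda'}(\varphi)-\mu_\lambda(\varphi)\le1/n<\eta/2$, and $r<0$.

*Step 2: the exact recursion.* Write $d_t=h_t+c_tf_t$ with $h_t\in\mathbb U_t$, and put $a_t=\|h_t\|_\infty$. Then $a_n=0$ and $c_n=\lambda'\epsilon/4$.

Let $\bar h\in\mathbb U_t$ have the same three coefficients as $h_{t+1}$, so that $\|\bar h\|_\infty=a_{t+1}$. Put $z=\log\bar Pe^{d_{t+1}}-\bar h$. Then $z=c_{t+1}\bar Pf_{t+1}+\xi1_{\{j=t+1\}}$ for a number $\xi$. Jensen's inequality, Hoeffding's lemma and $0\le f_{t+1}\le2$ give

$$-2a_{t+1}\le\xi\le2a_{t+1}+\min(2|c_{t+1}|,c_{t+1}^2).$$

With $h'=h_t-\bar h$, the projection of $z$ is $h'+c_tf_t$. The normal equations give

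$$\nu(h'^2)=\nu\{h'(z-c_tf_t)\},\qquad c_t=\nu\{f_t(z-h')\}/\nu(f_t^2).\tag{B.3}$$

By (B.2), $|\log(d\nu/d\bar\nu)|\le2n^{-2}$. The two infinite lanes therefore give $\|h'\|_\infty^2\le Cn^2\nu(h'^2)$. The function $z-c_tf_t$ is supported on the finite lanes, whose total mass is at most $Cn\rho=Cn^{-5}$. Also $\nu(f_t)\le C\nu(f_t^2)$. Thus (B.3) implies

$$\|h'\|_\infty\le Cn^{-3}(a_{t+1}+|c_{t+1}|+|c_t|),\qquad|c_t|\le C(a_{t+1}+|c_{t+1}|+\|h'\|_\infty).$$

Substituting the second bound into the first gives

$$a_t-a_{t+1}\le\|h'\|_\infty\le Cn^{-3}(a_{t+1}+|c_{t+1}|).\tag{B.4}$$

The integrands defining $1+r$ are non-negative and $1+r\le C$. Replacing $\bar\nu$ by $\nu$ therefore changes this ratio by at most $Cn^{-2}$. The second equation in (B.3) now yields

$$-C(a_{t+1}+n^{-2}|c_{t+1}|)\le c_t-(1+r)c_{t+1}\le C(a_{t+1}+n^{-2}|c_{t+1}|+c_{t+1}^2).\tag{B.5}$$

Neither (B.4) nor (B.5) requires the current errors to be small.

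*Step 3: the case $r<0$.* We show by backward induction that $|c_t|\le2c_n$ and $a_t\le n^{-3/2}c_n$. Suppose this holds at all later times. Since $c_n\le n^{-2}$, summing (B.5) gives $|c_t|\le(1+Cn^{-1/2})c_n$. Summing (B.4) gives $a_t\le Cn^{-2}c_n$. This closes the induction. Hence $|d_t|\le5c_n\le2\epsilon$, which proves (i) in this case and also proves (ii).

*Step 4: the case $r\ge0$.* Here $\lambda'\ge n^{-2}$ by Step 1. We show by backward induction that

$$c_t\ge(1+r-n^{-5/4})c_{t+1}>0,\qquad a_t\le n^{-3/2}c_t.$$

The first inequality follows from the lower bound in (B.5) and the second inequality at time $t+1$. Together with the first inequality at later times, it implies $c_k\le2c_t$ for $t\le k\le n$. Summing (B.4) then gives $a_t\le Cn^{-2}c_t$, which closes the induction.

Since $f_3(b,4)=1$, we have $o_b\ge c_3/2$. Also $|d_t|\le3c_t\le6c_3\le12o_b$. This proves (i). Under (5),

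$$c_3\ge c_n\{1+1/(5m^2)-n^{-5/4}\}^{n-3}\ge c_ne^{n/(6m^2)}\ge\frac\epsilon{4n^2}\,\epsilon^{-3}\ge\frac{36}\epsilon,$$

which proves (iii). ∎

### B.3. Proof of Proposition 1

We use Jacobi's classical formula for a weighted least squares line. For distinct abscissae $s_k$ and weights $\omega_k>0$, the fitted line is a convex combination of the lines through pairs of data points. The pair $\{k,l\}$ has coefficient proportional to $\omega_k\omega_l(s_k-s_l)^2$.

*The first large error.* At iteration $i$, the target in (B.1) at $\mathsf R_3$ is

$$\alpha_i=\log\Big\{\frac1{17}\Big(1+\sum_be^{o_b}\Big)\Big\}\ge-3.$$

This lower bound holds whatever happens in the blocks. When Lemma 3 applies, its part (i) and Jensen's inequality also give

$$\alpha_i\ge-2\epsilon,\qquad\alpha_i\ge\max_bo_b/17-2\epsilon.$$

If moreover $\alpha_i<n^{-3}$, then $\max_bo_b\le18n^{-3}$. By part (i), $\|d_t\|_\infty\le n^{-2}$ for $3\le t\le n$, so Lemma 3 applies again at the next iteration.

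Let $i_0$ be the first iteration with $\alpha_i\ge n^{-3}$. Lemma 3 applies at $i=1$, and hence at every $i\le i_0$. By part (iii), $i_0$ exists and is no later than any iteration satisfying (5). If $i_0=I$, then (5) holds at $I$, so $\alpha_I\ge1/\epsilon$. By part (ii), $\lambda_{i_0}\ge n^{-2}$. We make no further use of Lemma 3.

*Time 2.* The data points at $\mathsf R_1,\mathsf R_2,\mathsf R_3$ are $(-G,0)$, $(0,0)$ and $(1,\alpha_i)$. Let $\theta$ be the coefficient of the pair $\{2,3\}$. At every iteration,

$$y_i:=d_2(\mathsf R_1)=-\theta G\alpha_i\le3G,\qquad|d_2(\mathsf R_2)|,\ |d_2(\mathsf R_3)|\le|\alpha_i|.$$

Before $i_0$, we have $y_i\le2G\epsilon$ and $|\alpha_i|\le n^{-3}$. By (B.2), the weights used at iteration $i_0$ can therefore be scaled so that

$$\omega_1\le(1+o(1))\rho/G^2,\qquad\omega_2=1+o(1),\qquad\omega_3=(17+o(1))\rho.$$

The three pair coefficients are proportional to $\omega_2\omega_3$, $\omega_1\omega_2G^2$ and $\omega_1\omega_3(G+1)^2$. Hence $\theta\ge1/2$, and

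$$y_{i_0}\le-G\alpha_{i_0}/2\le-n/2.\tag{B.6}$$

*Time 1.* Put $M_i=\lambda_i/(2\epsilon)$. For $i\ge i_0$, we have $M_i\ge M:=1/(2n^2\epsilon)\ge T^{19}$. The data points at $\mathsf Q_1,\mathsf Q_2,\mathsf Q_3$ are $(-1,y_i)$, $(0,0)$ and $(\epsilon^2,\epsilon^2M_i)$.

Let $\beta_i$ be the fitted slope and $\theta'$ the coefficient of the pair $\{2,3\}$. By Jacobi's formula, both $\beta_i$ and $-d_1(\mathsf Q_1)$ are convex combinations of $-y_i$ and $M_i$ in which $M_i$ has coefficient at least $\theta'$. In particular, (B.6) gives $\beta_{i_0}\ge n/2$.

Suppose that $i>i_0$ and $\beta_{i-1}\ge n/2$. By (B.2), $\omega_1\le e^{-n/2}\min(\omega_2,\omega_3)$. Since $\epsilon\ge e^{-T^{1/4}}$,

$$\frac{1-\theta'}{\theta'}=\frac{\omega_1}{\omega_3\epsilon^4}+\frac{\omega_1(1+\epsilon^2)^2}{\omega_2\epsilon^4}\le3e^{-n/2}\epsilon^{-4}\le1.$$

So both $\beta_i$ and $-d_1(\mathsf Q_1)$ are at least $M/2-3G\ge M/3\ge n/2$. By induction this holds for all $i>i_0$. Thus, if $i_0<I$, the last iteration has

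$$d_1(\mathsf Q_1)\le-M/3.\tag{B.7}$$

If $i_0=I$, then (B.6) gives $-y_I\ge1/\epsilon\ge M$, and (B.7) again holds.

*Time 0.* Let $E=\{\mathsf E_1,\mathsf E_2\}$. Every policy is constant on $E$, so its two states always have regression weights in the ratio $n^3:n^{-14}$. Their targets are $0$ and $d_1(\mathsf Q_1)$. By (B.7), the final value of $d_0$ on $E$ is at most $-M/(6n^{17})\le-T^2/6$. Since $d_0(\circ)=0$ and $v_0^1$ is constant,

$$q_0^u(E)\le q_0^u(E)/q_0^u(\circ)\le2n^3e^{-T^2/6}<e^{-T}.$$

Finally, $\pi_0^1(E^c)\le37e^\epsilon n^{-3}\le T^{-2}$. This proves (4). ∎

The proof also covers controlled SMC without annealing (Heng et al., 2020), which starts from the bootstrap filter at $\lambda=1$. By (2), its first regression distributions differ from those at $\lambda=0$ only at $\circ$ and at times $t>n$, where the fits are exact. It therefore produces the same iterates as the schedule $0,1,\dots,1$.

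### B.4. Proof of Theorem 2

Note that $\eta\le CT^{-1/4}\log^{1/4}(1/\epsilon)$.

*Part (a).* Let $\mu$ be $\mathrm{Binomial}(n,1/2)$. Then $\mu_\lambda$ is $\mathrm{Binomial}(n,p)$ with $p=e^\lambda/(1+e^\lambda)$. For $\lambda\in[0,1]$ we have $p(1-p)\in[0.19,0.25]$, so the variance condition holds. Take the sixteen functions

$$\pm\cos(\theta_kX),\quad\pm\sin(\theta_kX),\qquad\theta_k=n^{k/6-1},\quad k=0,1,2,3.$$

For $\theta=\theta_k\le n^{-1/2}$, put $z(\lambda)=\mu_\lambda(e^{\mathrm i\theta X})=(1-p+pe^{\mathrm i\theta})^n$. Then $|z|^2\ge(1-\theta^2/4)^n\ge3/4$, and

$$\frac d{d\lambda}\arg z=\frac{np(1-p)\sin\theta}{|1-p+pe^{\mathrm i\theta}|^2}\in[n\theta/6,\ n\theta/3].$$

Consider a step of length $\delta$ with $n\theta\delta\le1$. It turns $z$ through an angle in $[n\theta\delta/6,1/3]$, so it moves $z$ by at least $n\theta\delta/12$. One of $\pm\operatorname{Re}z$ and $\pm\operatorname{Im}z$ then increases by at least $n\theta\delta/17$. Hence (5) holds whenever

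$$68\eta\,n^{-k/6}\le\delta\le n^{-k/6}\quad\text{for some }k\in\{0,1,2,3\}.$$

Since $68\eta\le Cn^{-3/16}\le n^{-1/6}$, these four intervals cover $[68\eta n^{-1/2},1]$. Proposition 1 proves the claim of failure.

Because $0\le H-X\le\epsilon$, for $\lambda\in[0,2]$ we have $A''(\lambda)\le e^{2\epsilon}(\sqrt n/2+\epsilon)^2\le T$. Thus

$$\log\{1+\chi^2(\pi^{\lambda+\delta}|\pi^\lambda)\}=A(\lambda+2\delta)-2A(\lambda+\delta)+A(\lambda)\le T\delta^2.$$

*Part (b).* Suppose the schedule has a step from $\lambda_*$ to $\lambda_*+\delta$ with $(n-1)\delta\ge20\eta$. Let $X=(n-1)Y+Y'$, where $Y$ and $Y'$ are independent Bernoulli variables with odds $e^{-(n-1)\lambda_*}$ and $1$. They remain independent under $\mu_\lambda$, so $\operatorname{Var}X\ge\operatorname{Var}Y'\ge1/6$ for $\lambda\in[0,1]$.

Take $\varphi_b=1_{\{X\ge n-1\}}=Y$ for every $b$. Then $\mu_\lambda(\varphi_b)=\{1+e^{-(n-1)(\lambda-\lambda_*)}\}^{-1}$. Over the chosen step, this increases by at least $\min\{1,(n-1)\delta\}/5\ge4\eta$. Proposition 1 applies. ∎
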